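# Simultaneous solvability of perturbed farthest point problems and the threshold $q=3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty bounded closed subset of a Banach space $X$, and let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above. We ask whether one point $x$ can be chosen so that $\sup_{z\in Z}\{\|x-z\|^p+J(z)\}$ is attained for all exponents $p$. In an infinite-dimensional space $L_q$, $1<q<\infty$, this is possible for every $Z$ and $J$ if and only if $q>3/2$. For $q>3/2$, a dense $G_\delta$-set of points works for all $p>0$. For $q\le3/2$, there are $Z$ and a bounded continuous $J$ for which no point works. If powers are replaced by all costs with positive, locally $\alpha$-Hölder derivative, $0<\alpha\le1$, the exact condition is $q>1+1/(1+\alpha)$. The positive results extend to relatively weakly compact sets in Kadec spaces that have an equivalent asymptotically uniformly smooth norm of power type above the same thresholds.

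*Mathematics Subject Classification:* 41A65, 46B20, 49K40, 54E52.

*Key words and phrases:* Perturbed optimization, farthest point, well-posedness, asymptotic smoothness.

## 1. Introduction

Throughout, $X$ is a real Banach space, $Z\subseteq X$ is nonempty, bounded and closed, and $J:Z\to\mathbb R$ is upper semicontinuous and bounded above. Given $x\in X$ and a continuous increasing *cost* $\varphi:[0,\infty)\to\mathbb R$, we write $\max_J^\varphi(x,Z)$ for the problem of attaining
$$\sup_{z\in Z}\{\varphi(\|x-z\|)+J(z)\}.\tag{1.1}$$
For $\varphi(r)=r^p$ we write $\max_J^p(x,Z)$. The problem is *generalized well-posed* if each maximizing sequence has a convergent subsequence, whose limit is then a solution. It is *well-posed* if, in addition, the solution is unique.

For $J=0$, existence on dense or residual sets of points $x$ goes back to Edelstein [7], Asplund [1] and Lau [12]. Perturbed problems with $p=1$ were treated by Baranger [2], Cobzaş [4], and Peng and Li [15], who also obtained porosity results. For fixed $p>1$, Bidaut [3] proved generic well-posedness in reflexive strictly convex Kadec spaces. Peng, Li and Yao [16] replaced reflexivity by relative weak compactness of $Z$, and treated generalized well-posedness for each fixed $p\ge1$.

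In these theorems the residual set depends on $p$. Countably many exponents can be handled by intersection, but it is not clear that even one point serves all exponents. The parametric variational principles of [5, 8] do not address this, because their perturbation varies with the parameter.

Our purpose is to answer this question in the spaces $L_q$ and to give a general sufficient condition. The answer depends on smoothness, which plays no part in the results for a fixed exponent. Suppose that $X$ is Kadec and has an equivalent asymptotically uniformly smooth norm of power type $q>3/2$, and that $Z$ is relatively weakly compact. We prove that, for generic $x$, all the problems $\max_J^p(x,Z)$, $p>0$, are generalized well-posed. If $1\le\gamma\le2$ and $q>1+1/\gamma$, one generic set serves all costs of class $C^\gamma$ with positive derivative. If $X$ is also separable and $J$-strictly convex with respect to $Z$, we obtain well-posedness for all but countably many $p>1$ (Theorem 3.1).

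These thresholds are sharp, and the conclusions fail at the endpoints. In every infinite-dimensional $L_q$ with $1<q\le3/2$, we construct one pair $(Z,J)$ such that **every** point $x$ has arbitrarily large exponents for which there is no solution. For $3/2<q\le2$, the same construction gives each $x$ a cost of class $C^{1/(q-1)}$ for which there is no solution (Theorem 4.1). Thus in Hilbert space a generic point serves all costs with positive Hölder continuous derivative, while there may be no point serving all costs with positive continuous derivative. We do not claim that our sufficient condition is necessary in arbitrary Banach spaces.

Several ideas in the proofs have precedents. Comparing the growth of an integral over parameters with the modulus of asymptotic smoothness is a method of Lindenstrauss, Preiss and Tišer [13]. Our integrand is a variant of the Lasry–Lions double envelope [11]. The use of norming functionals is standard for farthest points [6, 12]. The counterexample adds small protrusions in new directions, in the spirit of [14], and iterates a function of two variables, as in Kalton's construction of norms [10]. Its main ingredient is the convex function of Lemma 4.2, which reaches the endpoints.

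## 2. Preliminaries

Write $u_+=\max\{u,0\}$, and let $\operatorname{cof}(X)$ be the family of closed subspaces of finite codimension. A *norming functional* of $x$ is an $e^*\in X^*$ with $\|e^*\|=1$ and $e^*(x)=\|x\|$.

**Definition 2.1.** The space $X$ is called

(i) *Kadec* if $x_n\to x$ weakly and $\|x_n\|\to\|x\|$ together imply $\|x_n-x\|\to0$;

(ii) *$J$-strictly convex with respect to $Z$* (see [16]) if $z_1,z_2\in Z$ coincide whenever $J(z_1)=J(z_2)$ and $\|x-z_1\|=\|x-z_2\|=\|x-\frac{z_1+z_2}2\|$ for some $x$;

(iii) *$q$-asymptotically smoothable* if there are an equivalent norm $|\cdot|$ and $C>0$ such that, whenever $|u|=1$ and $0<t\le1$, some $Y\in\operatorname{cof}(X)$ satisfies $|u+h|\le1+Ct^q$ for all $h\in Y$ with $|h|\le t$.

**Definition 2.2.** Let $\mathcal C_1$ consist of the continuous functions on $[0,\infty)$ that have a continuous positive derivative on $(0,\infty)$. For $1<\gamma\le2$, let $\mathcal C_\gamma$ consist of those $\varphi\in\mathcal C_1$ whose derivative is locally $(\gamma-1)$-Hölder on $(0,\infty)$.

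These classes decrease as $\gamma$ increases, and each contains all powers $r^p$, $p>0$. The next proposition collects standard facts; see [9, 13] for asymptotic smoothness.

**Proposition 2.1.** *For $1<q<\infty$, every $L_q(\mu)$ is reflexive, strictly convex, Kadec and $\min\{q,2\}$-asymptotically smoothable. The space $\ell_q$ is $q$-asymptotically smoothable.*

**Proposition 2.2.** *For a norm as in Definition 2.1(iii), there is $C'$ with the following property. Given $u\in X$ and $t>0$, some $Y\in\operatorname{cof}(X)$ satisfies*
$$|u+h|^q\le|u|^q+C't^q\qquad(h\in Y,\ \|h\|\le t).$$

*Proof.* Let $|\cdot|\le C_0\|\cdot\|$ and $s=C_0t$. If $|u|\le s$, use $|u+h|\le2s$. Otherwise choose $Y$ so that $|u+h|\le|u|(1+C(s/|u|)^q)$, and take $q$-th powers. ∎

## 3. Simultaneous Existence and Well-posedness Results

In this section $1\le\gamma\le2$, the space $X$ is Kadec and $q$-asymptotically smoothable with $q>1+1/\gamma$, and $Z$ is relatively weakly compact.

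If $\gamma=1$, put $a=1$. Otherwise choose $a$ with $2/\gamma-1<a<\min\{1,2q-3\}$. In either case we can fix $q_0$ with $(3+a)/2<q_0<q$. For $m\in\mathbb N$ and $0<t\le1$, put $\kappa=t^a$ and define
$$f_t(x,s)=\sup_{z\in Z}\Big\{J(z)-\frac{(s-\|x-z\|)_+^2}{2\kappa}\Big\},$$
$$M_{m,t}(x,y)=\min_{0\le s\le m}\Big\{f_t(x,s)+\frac{(s-y)^2}{\kappa}\Big\},\qquad
\Phi_{m,t}(x)=\int_0^m\max\{M_{m,t}(x,y),-m\}\,dy.$$
The functions under the supremum are equi-Lipschitz on $X\times[0,m]$, so $\Phi_{m,t}$ is continuous. Taking $s=y$ gives $M_{m,t}(x,y)\le\sup J$ for $y\in[0,m]$. Hence, independently of $t$,
$$|\Phi_{m,t}|\le\Omega_m:=m(m+|\sup J|).\tag{3.1}$$

Let $N_{m,k}$ be the set of points $x$ such that, for each $0<t\le1/k$ and each $Y\in\operatorname{cof}(X)$, there is $h\in Y$ with
$$\|h\|\le t,\qquad \Phi_{m,t}(x+h)\ge\Phi_{m,t}(x)+t^{q_0}.\tag{3.2}$$

**Lemma 3.1.** *Each $N_{m,k}$ is nowhere dense.*

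*Proof.* Otherwise its closure contains a ball $\{x:|x-x_0|<2\delta\}$ with $x_0\in N_{m,k}$. Choose $\Lambda$ with $\Lambda\delta^q>2\Omega_m+1$. For small $t$, take $x\in N_{m,k}$ at which the continuous function
$$G=\Phi_{m,t}-\Lambda|\cdot-x_0|^q$$
is within $t^q$ of its supremum on $N_{m,k}$. Comparison with $x_0$, using (3.1), gives $|x-x_0|<\delta$.

Take $Y$ from Proposition 2.2 for $u=x-x_0$, and then $h$ as in (3.2). For small $t$ the point $x+h$ lies in $\overline{N_{m,k}}$. Therefore
$$t^q\ge G(x+h)-G(x)\ge t^{q_0}-\Lambda C't^q.$$
This is impossible for small $t$, since $q_0<q$. ∎

**Lemma 3.2.** *If $\max_J^\varphi(x,Z)$ is not generalized well-posed for some $\varphi\in\mathcal C_\gamma$, then $x\in N_{m,k}$ for some $m,k$.*

*Proof.* Take a maximizing sequence $(z_n)$ with no convergent subsequence. We may assume that $z_n\to z_0\in X$ weakly, $\|x-z_n\|\to r$, and $J(z_n)\to c\in\mathbb R$. Necessarily $r>0$. Put $\sigma=\varphi'(r)>0$, and let $e_n^*$ be a norming functional of $x-z_n$.

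The sequence $(e_n^*)$ has no norm convergent subsequence. Indeed, a limit $e^*$ would satisfy $e^*(x-z_0)=r$. Then $\|x-z_0\|=r$, and the Kadec property would give $z_n\to z_0$. We may therefore assume that $(e_n^*)$ is $3\varepsilon$-separated, where $0<\varepsilon\le\sigma/4$. Since $\|e_n^*|_Y\|=d(e_n^*,Y^\perp)$ and bounded subsets of $Y^\perp$ are relatively compact,
$$\limsup_n\|e_n^*|_Y\|\ge3\varepsilon/2\qquad(Y\in\operatorname{cof}(X)).\tag{3.3}$$
Fix $m>r+|c|+1$ and write $M=M_{m,t}$.

We first bound $M(x,\cdot)$ from above. Put
$$e(t)=\sup_{d\ge-r}\Big\{\varphi(r)+\sigma d-\varphi(r+d)-\frac{d^2}{2\kappa}\Big\}.$$
Then $e(t)=o(t)$. For $\gamma>1$, the sum of the first three terms is at most $C|d|^\gamma$. This gives $e(t)=O(\kappa^{\gamma/(2-\gamma)})=o(t)$ if $\gamma<2$, and $e(t)=0$ for small $t$ if $\gamma=2$. For $\gamma=1$, that sum is at most $\eta|d|+C_\eta d^2$ for each $\eta>0$, so $e(t)=o(\kappa)=o(t)$.

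Every $z\in Z$ satisfies $J(z)\le c+\varphi(r)-\varphi(\|x-z\|)$. Since $\varphi$ is increasing,
$$f_t(x,r+\sigma\kappa)\le\sup_{-r\le d\le\sigma\kappa}\Big\{c+\varphi(r)-\varphi(r+d)-\frac{(\sigma\kappa-d)^2}{2\kappa}\Big\}\le c-\frac{\sigma^2\kappa}2+e(t).$$
Writing $y=r+\sigma\kappa/2+v$, we obtain, for small $t$,
$$M(x,y)\le c-\frac{\sigma^2\kappa}4-\sigma v+\frac{v^2}\kappa+e(t).\tag{3.4}$$

Now let $Y\in\operatorname{cof}(X)$. There is a finite set $F\subseteq Z$ on which the supremum defining $f_t(x,s)$ is attained up to $t^3$, for every $s\in[0,m]$. Shrink $Y$ so that it is annihilated by a norming functional of $x-z$ for each $z\in F$. Then $\|x+h-z\|\ge\|x-z\|$ for $h\in Y$ and $z\in F$. Hence
$$M(x+h,y)\ge M(x,y)-t^3\qquad(h\in Y,\ 0\le y\le m).\tag{3.5}$$

By (3.3), there are $n$ and $h\in Y$ with $\|h\|\le t$ such that $\|x+h-z_n\|\ge r+\varepsilon t$ and $J(z_n)\ge c-t^3$. Consequently
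$$\begin{aligned}
M(x+h,y)&\ge c-t^3+\min_{s\in\mathbb R}\Big\{\frac{(s-y)^2}\kappa-\frac{(s-r-\varepsilon t)^2}{2\kappa}\Big\}\\
&=c-t^3-\frac{\sigma^2\kappa}4-\sigma(v-\varepsilon t)-\frac{(v-\varepsilon t)^2}\kappa .
\end{aligned}\tag{3.6}$$

Let $l=\frac12\sqrt{\sigma\varepsilon\kappa t}$. Then $l\ge\varepsilon t$, because $\kappa\ge t$ and $\sigma\ge4\varepsilon$. For $0\le v\le l$ and small $t$, (3.4) and (3.6) give
$$M(x+h,y)-M(x,y)\ge\sigma\varepsilon t-\frac{2l^2}\kappa-e(t)-t^3\ge\frac{\sigma\varepsilon t}4 .$$
For small $t$ these values of $y$ lie in $[0,m]$, and the right side of (3.6) exceeds $-m+1$. The last bound therefore survives truncation at $-m$. Using (3.5) for the other values of $y$, we get
$$\Phi_{m,t}(x+h)-\Phi_{m,t}(x)\ge\tfrac18(\sigma\varepsilon)^{3/2}t^{(3+a)/2}-mt^3\ge t^{q_0}$$
for small $t$. None of the restrictions on $t$ depends on $Y$, so $x\in N_{m,k}$ for some $k$. ∎

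**Lemma 3.3.** *Suppose that $X$ is separable and $J$-strictly convex with respect to $Z$. For each $x$ outside a meagre set, there are at most countably many $p>1$ for which $\max_J^p(x,Z)$ has two solutions.*

*Proof.* Let $V(x,p)$ be the optimal value. It is convex in $p$, hence differentiable in $p$ outside a countable set. It suffices to show that the following can occur only for a meagre set of $x$: there are distinct solutions $z_1,z_2$ at some $p>1$ where $V(x,\cdot)$ is differentiable.

In that situation let $r_i=\|x-z_i\|$, and let $e_i^*$ be a norming functional of $x-z_i$. Differentiability gives $r_1^p\log r_1=r_2^p\log r_2$, with value $0$ when $r_i=0$. The functionals $x_i^*=pr_i^{p-1}e_i^*$ are distinct. Otherwise $r_1=r_2$, $J(z_1)=J(z_2)$ and $\|2x-z_1-z_2\|=2r_1$, which would force $z_1=z_2$.

Choose $m$ with $\|x\|\le m-1$ and $p\in K=[1+1/m,m]$. For the function $g(r,p)=r^p$ we have $g_{rr}>0$ and $g_{pp}\ge0$ when $r>0$, and
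$$\frac{g_{rp}^2}{g_{rr}}=\frac{r^p(1+p\log r)^2}{p(p-1)}$$
is bounded for bounded $r$ and $p\in K$. Hence, for some $A=A(m)$, all the functions $\|x'-z\|^{p'}+Ap'^2$, $z\in Z$, are jointly convex on $\{\|x'\|\le m\}\times K$. Thus $f(x',p')=V(x',p')+Ap'^2$ is convex there. At $(x,p)$ it has subgradients $(x_1^*,\sigma)$ and $(x_2^*,\sigma)$ with the same second component.

The function $M(x',y)=\min_{p'\in K}\{f(x',p')+(p'-y)^2/2\}$ is convex and Lipschitz in $x'$. The subgradient inequalities give
$$M(x',y)-M(x,y)\ge x_i^*(x'-x)-\tfrac12(y-p-\sigma)^2\qquad(i=1,2).$$
Choose $h$ in a fixed countable dense set with $(x_1^*-x_2^*)(h)\ge2$. For $0<t\le1/(1+\|h\|)$ we obtain
$$M(x+th,y)+M(x-th,y)-2M(x,y)\ge\big(2t-(y-p-\sigma)^2\big)_+ .$$
So for a large integer $k$, the convex function $\Phi=\int_{-k}^kM(\cdot,y)\,dy$ satisfies
$$\Phi(x+th)+\Phi(x-th)-2\Phi(x)\ge t^{3/2}\qquad\Big(0<t\le\frac1{1+\|h\|}\Big).\tag{3.7}$$

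For fixed $m,k,h$, the points with $\|x\|\le m-1$ that satisfy (3.7) form a closed set. It has empty interior, because a convex function of one variable has a second order expansion almost everywhere. There are only countably many triples $(m,k,h)$. ∎

We can now state the first main theorem.

**Theorem 3.1.** *Let $1\le\gamma\le2$. Suppose that $X$ is Kadec and $q$-asymptotically smoothable for some $q>1+1/\gamma$, and that $Z$ is relatively weakly compact.*

(i) *There is a dense $G_\delta$-set $G\subseteq X$ such that $\max_J^\varphi(x,Z)$ is generalized well-posed for all $x\in G$ and all $\varphi\in\mathcal C_\gamma$. In particular, this holds for all the problems $\max_J^p(x,Z)$, $p>0$.*

(ii) *If $X$ is also separable and $J$-strictly convex with respect to $Z$, then $G$ can be chosen so that, for each $x\in G$, the problem $\max_J^p(x,Z)$ is well-posed for all but countably many $p>1$.*

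*Proof.* For (i), take $G=X\setminus\bigcup_{m,k}\overline{N_{m,k}}$ and apply Lemmas 3.1 and 3.2. For (ii), also remove a meagre $F_\sigma$-set containing the exceptional set of Lemma 3.3. ∎

For powers alone we may take $\gamma=2$, so $q>3/2$ suffices. Exceptional exponents in (ii) cannot be avoided. If $X=\mathbb R$, $Z=\{0,1\}$, $J(0)=-3$ and $J(1)=0$, then each $x>1$ has two solutions for some $p>1$.

## 4. Sharpness in $L_q$

In Lemmas 4.1–4.3, $1<q\le2$ and $\beta=q-1$. Let $\ell_q^+$ be the nonnegative cone of $\ell_q$, and let $(e_j)$ be the unit vectors. For $\xi\in\ell_q^+$ put
$$P_j\xi=(\xi_1,\dots,\xi_{j-1},0,\dots),\qquad\tau_j=\tau_j(\xi)=\sum_{i\ge j}\xi_i^q .$$
Call a function $\lambda$ on $\ell_q^+$ *admissible* if it is convex, nondecreasing for the coordinatewise order, and satisfies $0\le\lambda(\xi)\le\|\xi\|^q$. Such a function is continuous, since $x\mapsto\lambda((|x_i|)_i)$ is convex and locally bounded on $\ell_q$.

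**Lemma 4.1.** *There are $c>0$ and an admissible $E$ such that, for all $\xi$ and $n$,*
$$E(\xi)-E(P_n\xi)\ge\frac{\tau_n}2\exp\Big(c\sum_{j<n,\ \tau_j\le\xi_j}\xi_j^\beta\Big).\tag{4.1}$$

*Proof.* For a small $c_0\in(0,1/2)$, define on $[0,\infty)^2$ the continuous function
$$H(t,D)=D+t^q\Big(1-\frac{c_0t}{t+t^q+D}\Big),\qquad H(0,D)=D.$$
For $t>0$,
$$\partial_DH=1+\frac{c_0t^{q+1}}{(t+t^q+D)^2}\ge1.\tag{4.2}$$
For $\xi$ supported in $\{1,\dots,N\}$, put
$$E(\xi)=H(\xi_1,H(\xi_2,\dots H(\xi_N,0)\dots)).$$
Clearly $\frac12\|\xi\|^q\le E(\xi)\le\|\xi\|^q$.

Let $\vartheta=\beta/(2q)$. We show by induction on $N$ that $E''\ge\vartheta E'^2/E$ along every line segment in $(0,\infty)^N$. For this, let $t>0$ be an affine function of the parameter. Let $D$ be either identically zero, or positive with $D''\ge\vartheta D'^2/D$. We must prove $H''\ge\vartheta H'^2/H$ for $H=H(t,D)$.

Put $v=t'/t$ and $u=D'/D$, with $u=0$ if $D=0$. The term $D''$ enters $H''$ with the positive coefficient (4.2), so we may assume $D''=\vartheta Du^2$ at the point considered. Write
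$$s=t^q,\quad\omega=\frac D{s+D},\quad U=t+s+D,\quad P=s\Big(1-\frac{c_0t}U\Big),\quad Q=s(v^2+\omega u^2).$$
All implied constants below depend only on $q$. Both $U'/U$ and $(t/U)'$ are $O(|v|+\omega|u|)$, and both $U''/U$ and $(t/U)''$ are $O(v^2+\omega u^2)$. Hence
$$P=s(1+O(c_0)),\qquad \frac{P'}P=qv+O(c_0)(|v|+\omega|u|),\qquad P''=q\beta sv^2+O(c_0)Q.$$
Since $H=D+P$,
$$\begin{aligned}
H''-\vartheta\frac{H'^2}H&=P''-\vartheta\frac{P'^2}P+\vartheta\frac{DP}{D+P}\Big(u-\frac{P'}P\Big)^2\\
&=\frac{q\beta}2sv^2+\vartheta s\omega(u-qv)^2+O(c_0)Q .
\end{aligned}$$
The first two terms in the last line dominate a positive multiple of $Q$, because $u^2\le2(u-qv)^2+2q^2v^2$ and $\omega\le1$. For small $c_0$ the induction step follows.

The estimate for $P'/P$ with $u=0$ also gives $\partial_tH>0$ for small $c_0$. By continuity, $E$ is convex and nondecreasing on every $[0,\infty)^N$. So $E(\xi)=\lim_NE(P_N\xi)$ is admissible on $\ell_q^+$.

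Since $\tau_j(P_N\xi)\le\tau_j(\xi)$, it suffices to prove (4.1) for finitely supported $\xi$. Let $D_j=E(\xi_j,\xi_{j+1},\dots)$, and define $D_j^0$ in the same way from $P_n\xi$. Then $0\le D_j^0\le D_j\le\tau_j$ and $D_n-D_n^0\ge\tau_n/2$. For $j<n$, (4.2) gives
$$D_j-D_j^0\ge D_{j+1}-D_{j+1}^0 .$$
If $0<\tau_j\le\xi_j$, then $\xi_j\le1$ and $\xi_j+\xi_j^q+D_{j+1}\le2\xi_j$. In this case (4.2) supplies an extra factor $1+c_0\xi_j^\beta/4\ge\exp(c_0\xi_j^\beta/8)$ on the right. This proves (4.1) with $c=c_0/8$. ∎

**Lemma 4.2.** *There is $C=C(q)$ with the following property. For each $\theta>0$ there is an admissible $\lambda$ such that, for all $\xi\in\ell_q^+$ and $0<\delta\le1$, the set*
$$A=\{j:\ \tau_j+\delta(\lambda(\xi)-\lambda(P_j\xi))<\theta\xi_j\}$$
*satisfies $\sum_{j\in A}\xi_j^\beta\le C\theta\log(2/\delta)$.*

*Proof.* Let $R_k^\beta=2^k/\theta$, and put
$$\lambda(\xi)=\sum_{k\ge0}2^{-k-1}R_k^{-q}E(R_k\xi).$$
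This function is admissible. Split $A$ into the sets
$$A_k=\{j\in A:\ 2^k\tau_j\le\theta\xi_j<2^{k+1}\tau_j\},\qquad k\ge0.$$
For $j\in A_k$ we have $\tau_j(R_k\xi)\le R_k\xi_j$. Apply (4.1) to $R_k\xi$. For $n\in A_k$ it gives
$$2^{k+1}\tau_n>\theta\xi_n>\delta\,2^{-k-2}\tau_n\exp\Big(\frac{c2^k}\theta\sum_{j\in A_k,\ j<n}\xi_j^\beta\Big).$$
Also $\xi_n^\beta\le\tau_n/\xi_n\le\theta2^{-k}$. Therefore
$$\sum_{j\in A_k}\xi_j^\beta\le\theta2^{-k}\big(1+c^{-1}\log(2^{2k+3}/\delta)\big).$$
Summing over $k$ completes the proof. ∎

For $R\ge1$, let $B_R^+=\{\xi\in\ell_q^+:\|\xi\|\le R\}$. Let $\mathcal D_R$ be its dense subset of vectors whose support is exactly $\{1,\dots,N\}$ for some $N\ge1$.

**Lemma 4.3.** *Given $R\ge1$ and $\varepsilon>0$, there are $\eta_0>0$, a continuous $b:B_R^+\to[0,\varepsilon]$, and functions $g_j:B_R^+\to[0,\infty)$ with $\sum_jg_j^\beta\le\varepsilon$, such that the following holds. If $1\le\rho\le2$, if $y\in\mathcal D_R$ has support $\{1,\dots,N\}$, and if $j>N$, then some $\omega\in\ell_q^+$ supported in $\{1,\dots,j\}$ satisfies*

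(a) *$\omega_j\ge\eta_0$ and $\rho\le\|\omega\|\le\rho+\varepsilon$;*

(b) *$\|y+\omega\|^q=(\|y\|+\rho)^q+b(y)$;*

(c) *$\|\xi+\omega\|^q\le(\|\xi\|+\rho)^q+b(\xi)+g_j(\xi)$ for all $\xi\in B_R^+$.*

*Proof.* For the moment let $\lambda$ be any admissible function and let $0<\delta\le1$. Put
$$F(\xi)=(\|\xi\|+\rho)^q+\delta\lambda(\xi).$$
Let $u$ be a subgradient at $y$ of the restriction of $\lambda$ to $[0,\infty)^N$. Monotonicity gives $u\ge0$. Testing at $y+h$, with $h\ge0$ and $\|h\|\le1$, gives $\|u\|_{q/\beta}\le(R+1)^q$.

Put $w^0=\rho y/\|y\|$. For $i\le N$ define
$$W_i(t)=\big((t+w_i^0)^\beta+\delta u_i/q\big)^{1/\beta}-t,\qquad w_i=W_i(y_i)\ge w_i^0,$$
and put $w_i=0$ for $i>N$. Since $\beta\le1$, each $W_i$ is nondecreasing. The derivative of
$$(t+w_i^0)^q+\delta u_it-(t+w_i)^q$$
has the sign of $W_i(t)-w_i$, so this function attains its minimum on $[0,\infty)$ at $y_i$. Sum over $i$, and use the triangle inequality, the subgradient inequality and the monotonicity of $\lambda$. We obtain
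$$\|\xi+w\|^q+\zeta\le F(\xi)\quad(\xi\in\ell_q^+),\qquad\text{where }\zeta=F(y)-\|y+w\|^q.\tag{4.3}$$

The triangle inequality in $\ell_{q/\beta}$ gives $\|y+w\|^\beta\le(\|y\|+\rho)^\beta+\delta(R+1)^q$. Hence there is $B\ge R^q$, depending only on $q$ and $R$, such that
$$0\le\|w\|^q-\rho^q\le\|y+w\|^q-(\|y\|+\rho)^q\le B\delta .$$
The middle inequality follows coordinatewise from convexity and $w\ge w^0$. In particular $|\zeta|\le B\delta$.

Now put
$$\nu=(1+1/R)^\beta-1\in(0,1],\qquad L=q(3B\delta)^{\beta/q},$$
and take $\lambda$ from Lemma 4.2 with $\theta=L/\nu$. Define
$$b=\delta\lambda+2B\delta,\qquad g_j(\xi)=\big(L\xi_j-\nu\tau_j-\delta(\lambda(\xi)-\lambda(P_j\xi))\big)_+ ,$$
$$\eta_0=(B\delta)^{1/q},\qquad\eta=(\zeta+2B\delta)^{1/q},\qquad\omega=w+\eta e_j .$$
Then (b) holds, $\eta\ge\eta_0$, and $\rho^q\le\|\omega\|^q\le\rho^q+4B\delta$.

To prove (c), note that $T\mapsto(T^{1/q}+\rho)^q$ has derivative at least $1+\nu$ on $(0,R^q]$. Applying (4.3) to $P_j\xi$, we get
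$$\|\xi+w\|^q+\zeta\le F(P_j\xi)+\tau_j\le F(\xi)-\nu\tau_j-\delta(\lambda(\xi)-\lambda(P_j\xi)).$$
Moreover,
$$\|\xi+\omega\|^q-\|\xi+w\|^q-\eta^q=q\int_0^{\xi_j}\big((t+\eta)^\beta-t^\beta\big)\,dt\le L\xi_j .$$
Adding these estimates gives (c).

Finally, $g_j(\xi)\le L\xi_j$, and $g_j(\xi)>0$ only when $j$ belongs to the set $A$ of Lemma 4.2. Therefore
$$\sum_jg_j(\xi)^\beta\le C\nu^{-1}L^q\log(2/\delta)=O\big(\delta^\beta\log(2/\delta)\big).$$
All the required bounds hold once $\delta$ is small in terms of $q$, $R$ and $\varepsilon$. ∎

**Theorem 4.1.** *Let $X=L_q(\mu)$ be infinite-dimensional, with $1<q\le2$. There are a nonempty bounded closed set $Z\subseteq X$ and a continuous $J:Z\to[-1,1]$ such that the following holds for every $x\in X$.*

(i) *If $q\le3/2$, then $\max_J^p(x,Z)$ has no solution for all $p$ in an unbounded subset of $(1,\infty)$ of positive measure.*

(ii) *If $q>3/2$, then $\max_J^\varphi(x,Z)$ has no solution for some $\varphi\in\mathcal C_{1/(q-1)}$.*

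*Proof.* By partitioning the measure space, write $X$ as the $\ell_q$-sum of nonzero spaces $X_1,X_2,\dots$. For $x=(x_i)$ put $[x]=(\|x_i\|)_i\in\ell_q^+$. Then
$$\max\{\|x-z\|:[z]=\omega\}=\|[x]+\omega\|\qquad(\omega\in\ell_q^+).\tag{4.4}$$

*Step 1: a scalar problem.* For $a\ge0$, $0\le b\le1$, $p\ge1$ and $1\le\rho\le2$, put
$$r(\rho)=((a+\rho)^q+b)^{1/q},\qquad\Psi_{a,b,p}(\rho)=r(\rho)^p+\sqrt{2-\rho}.$$
Since $r\ge1$ and $r'\ge1/2$,
$$\partial_\rho(r^p)\ge\tfrac12,\qquad\partial_p\partial_\rho(r^p)\ge\tfrac12.\tag{4.5}$$
For $\rho<2$ we have $\Psi_{a,0,p}'=(e^\chi-1)/(2\sqrt{2-\rho})$, where
$$\chi(\rho,p)=\log(2p)+(p-1)\log(a+\rho)+\tfrac12\log(2-\rho).$$
This function is concave in $\rho$, positive at $\rho=1$, and strictly increasing to infinity in $p$.

Choose pairwise disjoint nondegenerate compact intervals $K_m\subset(7/4,2)$ tending to $2$, with midpoints $\rho_m$. Since $\chi(\rho_m,1)<0$, there is a unique $p_m(a)>1$ with $\chi(\rho_m,p_m(a))=0$. It is continuous in $a$, and tends to infinity with $m$ for fixed $a$. The function $\Psi_{a,0,p_m(a)}$ has its unique maximum on $[1,2]$ at $\rho_m$, with negative second derivative there.

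By compactness, we can choose a compact interval $I_m\subset\operatorname{int}K_m$ centred at $\rho_m$, and then $c_m\in(0,1)$, with the following properties. Whenever
$$0\le a\le m,\qquad0\le b\le c_m,\qquad p_m(a)\le p\le p_m(a)+c_m,\tag{4.6}$$
the function $\Psi=\Psi_{a,b,p}$ has a critical point $\rho^*(p)\in\operatorname{int}I_m$, and
$$-1/c_m\le\Psi''\le-2c_m\quad\text{on }I_m,\tag{4.7}$$
$$\Psi(\rho^*(p))>\Psi_{a,0,p}(\rho)+c_m\quad\text{for }\rho\in[1,2]\setminus K_m.\tag{4.8}$$
Implicit differentiation, with (4.5) and (4.7), gives
$$d\rho^*/dp\ge c_m/2.\tag{4.9}$$
Let $L_m$ be a common Lipschitz constant of the functions $T\mapsto T^{p/q}$ on $[1,(m+2)^q+2]$, for all $p$ occurring in (4.6).

*Step 2: construction of $Z$ and $J$.* Choose $\varepsilon_m>0$ so small that $I_m+[0,\varepsilon_m]\subseteq K_m$ and
$$\sqrt{\varepsilon_m}<\min\{c_m,1/m\},\qquad L_m\varepsilon_m^{1/\beta}\le\tfrac14,\qquad 80L_m^\beta\varepsilon_m<c_m^{5/2}.\tag{4.10}$$
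Apply Lemma 4.3 with $R=m$ and $\varepsilon=\varepsilon_m$. Take a sequence $(y^n,\rho^n)$ in $\mathcal D_m\times I_m$, every tail of which is dense in $B_m^+\times I_m$. Take $j_1<j_2<\cdots$ with $j_n$ beyond the support of $y^n$. Let $\omega^n$ be the corresponding vectors, and put
$$Z_{m,n}=\{z:[z]=\omega^n\},\qquad Z=\{z:\|z\|=2\}\cup\bigcup_{m,n}Z_{m,n}.$$
Set $J=\sqrt{2-\rho^n}-\sqrt{\varepsilon_m}$ on $Z_{m,n}$, and $J=0$ on the sphere of radius $2$.

For fixed $m$ the closed sets $Z_{m,n}$ are uniformly separated, since $\omega^n_{j_n}\ge\eta_0$ and $\omega^l_{j_n}=0$ for $l<n$. Their points have norms in $K_m$, and
$$\sqrt{2-\|z\|}-\sqrt{\varepsilon_m}\le J(z)\le\sqrt{2-\|z\|}\qquad(z\in Z_{m,n}).\tag{4.11}$$
It follows that $Z$ is closed and that $J$ is continuous with values in $[-1,1]$.

*Step 3: choice of costs.* Fix $x\in X$ and $m\ge\|x\|$. Put $\xi=[x]$, $a=\|x\|$, $b=b(\xi)$ and $u_n=L_mg_{j_n}(\xi)$. Then $u_n\le1/4$ and
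$$S:=\sum_nu_n^\beta\le L_m^\beta\varepsilon_m.$$

In case (i), put $\psi=0$. In case (ii), we choose an even $C^1$ function $\psi$, strictly increasing on $[0,\infty)$, with $\psi(0)=0$, $|\psi'|\le1$ and
$$\sum_n\psi^{-1}(2u_n)\le4S.\tag{4.12}$$
Here the inverse is taken on $[0,\infty)$.

If $3/2<q<2$, take $\psi(u)=\int_0^{|u|}\min\{v^{1/\beta-1},1\}\,dv$. Its derivative is $(1/\beta-1)$-Hölder, and $\psi^{-1}(u)=(u/\beta)^\beta$ for $u\le1/2$, which gives (4.12).

If $q=2$, choose $0<a_i\le2^{-i}$ with $\sum_n\min\{2u_n,a_i\}\le2^{-i}S$, and define
$$\psi^{-1}(u)=u+\sum_{i\ge1}a_i(1-e^{-u/a_i}).$$
The derivative of the right side is continuous and at least $1$ on $(0,\infty)$, and tends to infinity at $0$. Thus $\psi$ has all the stated properties.

For $p$ as in (4.6), define
$$\varphi_p(t)=t^p-\tfrac12\psi\big(t^p-r(\rho^*(p))^p\big).$$
In case (i) this is $t^p$. In case (ii) it belongs to $\mathcal C_{1/\beta}$. In both cases $\varphi_p(t)\le t^p$, with equality at $t=r(\rho^*(p))$.

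*Step 4: nonexistence.* Write $\rho^*=\rho^*(p)$. Along a subsequence with $(y^n,\rho^n)\to(\xi,\rho^*)$, Lemma 4.3(b) gives $\|\xi+\omega^n\|\to r(\rho^*)$. By (4.4), the optimal value of $\max_J^{\varphi_p}(x,Z)$ is therefore at least
$$\Psi(\rho^*)-\sqrt{\varepsilon_m}.\tag{4.13}$$
By (4.11), the value at any $z\in Z$ is at most $\Psi_{a,0,p}(\|z\|)$. By (4.8) and (4.10), this is smaller than (4.13) unless $\|z\|\in K_m$. So any solution lies in some $Z_{m,n}$.

For $z\in Z_{m,n}$, Lemma 4.3(c) gives $\|x-z\|^p\le r(\rho^n)^p+u_n$. Suppose that such a $z$ is a solution. Using (4.13), the monotonicity of $\varphi_p$ and (4.7), we find
$$c_m(\rho^n-\rho^*)^2+\tfrac12\psi\big(r(\rho^n)^p+u_n-r(\rho^*)^p\big)\le u_n .$$
Together with (4.5), this implies $|\rho^*(p)-\rho^n|\le l_n$, where
$$l_n=\sqrt{u_n/c_m}\ \text{ in case (i)},\qquad l_n=2u_n+2\psi^{-1}(2u_n)\ \text{ in case (ii)}.$$
The numbers $l_n$ do not depend on $p$. Using $\beta\le1/2$ in case (i), and (4.12) in case (ii), we get $\sum_nl_n\le10c_m^{-1/2}S$.

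By (4.9) and (4.10), the Borel set of exponents for which $\rho^*(p)\in\bigcup_n[\rho^n-l_n,\rho^n+l_n]$ has measure at most
$$40c_m^{-3/2}S<c_m/2.$$
Hence there is no solution for all $p$ in a subset of $[p_m(a),p_m(a)+c_m]$ of measure at least $c_m/2$. Since $m\ge\|x\|$ is arbitrary and $p_m(a)\to\infty$, both assertions follow. ∎

Combining the two theorems gives the exact thresholds.

**Corollary 4.1.** *Let $X=L_q(\mu)$ be infinite-dimensional, $1<q<\infty$, and let $1<\gamma\le2$. The following are equivalent.*

(i) *$q>1+1/\gamma$.*

(ii) *For every $Z$ and $J$, there is a dense $G_\delta$-set of points $x$ at which $\max_J^\varphi(x,Z)$ is generalized well-posed for all $\varphi\in\mathcal C_\gamma$.*

(iii) *For every $Z$ and $J$, there is at least one point $x$ at which $\max_J^\varphi(x,Z)$ has a solution for all $\varphi\in\mathcal C_\gamma$.*

*For $X=\ell_q$ the equivalence also holds with $\gamma=1$. If $\mathcal C_\gamma$ is replaced by the family of powers $r^p$, with $p>0$ or with $p>1$, then (ii) and (iii) are each equivalent to $q>3/2$.*

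*Proof.* Proposition 2.1 and Theorem 3.1 give (i)⇒(ii), and (ii)⇒(iii) is immediate. If (i) fails, then $q\le2$ and the costs supplied by Theorem 4.1 belong to $\mathcal C_\gamma$, so (iii) fails. For powers, use Theorem 3.1 with $\gamma=2$ and Theorem 4.1(i). ∎

## References

1. E. Asplund, Farthest points in reflexive locally uniformly rotund Banach spaces, *Israel J. Math.*, **4** (1966), 213–216.
2. J. Baranger, Norm perturbation of supremum problems, in: *5th Conference on Optimization Techniques*, Lecture Notes in Computer Science, Vol. 3, Springer, 1973, 333–340.
3. M. F. Bidaut, Existence theorems for usual and approximate solutions of optimal control problems, *J. Optim. Theory Appl.*, **15** (1975), 393–411.
4. S. Cobzaş, Nonconvex optimization problems on weakly compact subsets of Banach spaces, *Anal. Numér. Théor. Approx.*, **9** (1980), 19–25.
5. R. Deville and A. Procházka, A parametric variational principle and residuality, *J. Funct. Anal.*, **256** (2009), 3568–3587.
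6. R. Deville and V. Zizler, Farthest points in $w^*$-compact sets, *Bull. Austral. Math. Soc.*, **38** (1988), 433–439.
7. M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, *Israel J. Math.*, **4** (1966), 171–176.
8. P. G. Georgiev, Parametric Borwein–Preiss variational principle and applications, *Proc. Amer. Math. Soc.*, **133** (2005), 3211–3225.
9. W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces, *Proc. London Math. Soc.*, **84** (2002), 711–746.
10. N. J. Kalton, $M$-ideals of compact operators, *Illinois J. Math.*, **37** (1993), 147–169.
11. J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.*, **55** (1986), 257–266.
12. K. S. Lau, Farthest points in weakly compact sets, *Israel J. Math.*, **22** (1975), 168–174.
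13. J. Lindenstrauss, D. Preiss and J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Annals of Mathematics Studies, Vol. 179, Princeton University Press, 2012.
14. J. Matoušek and E. Matoušková, A highly non-smooth norm on Hilbert space, *Israel J. Math.*, **112** (1999), 1–27.
15. L. H. Peng and C. Li, Existence and porosity for a class of perturbed optimization problems in Banach spaces, *J. Math. Anal. Appl.*, **325** (2007), 987–1002.
16. L. H. Peng, C. Li and J. C. Yao, Generic well-posedness for perturbed optimization problems in Banach spaces, *Taiwanese J. Math.*, **14** (2010), 1351–1369.
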